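# Near-maximal control invariant polytopes of polynomial size for linear systems with few resonances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with stabilizable discrete-time linear systems whose state and input lie in polytopes with the origin in their interior. The N-step sets of Fiacchini and Alamir are control invariant when a linear program is feasible, but their size can grow as a power of the slowest time constant. We replace the steps by long periodic arcs, each stored through few Fourier coefficients. The result is an exactly control invariant polytope, given by explicit lifted linear inequalities, that contains $1-\epsilon$ times the maximal control invariant set. Suppose that the poles of an associated linear quadratic regulator are well damped, except for those near low-order harmonics of $d$ base frequencies. For fixed $d$, the size of the description is polynomial in the dimensions, the number of constraints, $1/\epsilon$, the damping and harmonic bounds, the asymmetry of the constraints and the logarithm of the slowest time constant. The degree is $O(d+1)$, and we prove that this order is optimal among all lifted linear descriptions.

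## 1 Introduction

A control invariant set certifies that constraints can be met forever, and is therefore a basic ingredient of constrained and predictive control [5]. The classical algorithms iterate the one-step backward operator [4] or test the vertices of a candidate polytope [11]. Projections and vertex enumeration confine both approaches to low dimension.

Fiacchini and Alamir [9] avoid these operations. Their main theorem gives a linear program (LP) whose feasibility implies that a polyhedron $\Omega$ can be steered back into itself in $N$ steps. The convex hull of the backward sets of $\Omega$ is then control invariant and has a lifted linear description. The test is only sufficient, as are the related containment tests in [13,17], and exact verification of control invariance is coNP-complete [20]. The theorem also leaves open how to choose $\Omega$ and $N$, and how close the result is to the maximal control invariant set $\Sigma$.

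Later results address the last question. Under controllability or interior conditions, backward sets [14] and implicit sets built on eventually periodic inputs [1] converge to $\Sigma$ exponentially in the horizon; see [18] for related iteration bounds. These constructions use one stage per sampling instant, and their rates depend on the system. Slow or lightly damped modes can thus force descriptions that are exponentially large in the number of digits of the data.

Here we prove a bound that is polynomial in the logarithm of the slowest time constant. Let the system be stabilizable, with $n$ states and $n_c$ constraints that define a polytope with the origin in its interior. Fit an ellipsoid to this polytope within a factor $\sigma$, and use it as the weight of a linear quadratic (LQ) regulator. Let $\Theta$ be the slowest closed-loop time constant. Suppose that each pole has damping ratio at least $1/q$ or lies near a harmonic, of order at most $q$, of $d$ base frequencies (Assumption 2). Theorem 3 then gives a control invariant polytope between $(1-\epsilon)\Sigma$ and $\Sigma$ with a lifted description of size at most

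$$
n_c\,\Lambda^{c(d+1)},\qquad \Lambda=2nq\sigma\log_2(2\Theta)/\epsilon, \tag{1}
$$

where $c$ is an absolute constant. In particular, the polytope contains $1-\epsilon$ times every set that [9] certifies under these constraints, for every $\Omega$ and $N$. The frequencies may be incommensurate and the resonant poles arbitrarily lightly damped. Two examples show that the scheme of [9] can need size $\Theta^{\Omega(1)}$ already in the plane, and that every lifted linear description can need size $\Lambda^{\Omega(d)}$.

Several ingredients are borrowed. Periodic, harmonic and shift-invariant parametrizations of trajectories appear in [1,12,16], geometric time grids in [19], and error tubes in [15]. We also use smoothed Bohr sets from additive combinatorics [10], the approximation of maxima by even moments [2], the peak gain bound of Boyd and Doyle [6], and the polyhedral approximation of Ben-Tal and Nemirovski [3]. The contribution is their combination into an exactly invariant set, and the approximation theorem for that set.

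**Notations.** We write $\mathbb N_n=\{1,\dots,n\}$, $\oplus$ for the Minkowski sum and $\mathrm{co}$ for the convex hull. The torus is $\mathbb T=\mathbb R/\mathbb Z$, and $\|\phi\|_{\mathbb T}$ is the sup-norm distance from $\phi$ to the integer lattice. For $W\succ0$, $\|z\|_W=(z^*Wz)^{1/2}$. A *lifted description* of a set is a system of linear constraints, with real coefficients, whose solution set projects onto it. Its *size* is the number of variables and constraints. Constants in $O(\cdot)$ are absolute.

## 2 Problem formulation and preliminary results

Consider the system

$$
x^+=Ax+Bu,\qquad z=(x,u)\in Z=X\times U=\{z\in\mathbb R^{n+m}: c_i^Tz\le1,\ i\in\mathbb N_{n_c}\}.
$$

**Assumption 1.** The pair $(A,B)$ is stabilizable. The sets $X$ and $U$ are polytopes with the origin in their interior.

The matrix $A$ may be singular. Put $E=[I\ \ 0]$ and $\bar A=[A\ \ B]$. A *trajectory* is a sequence $(y_t)_{t\ge0}$ with $Ey_{t+1}=\bar Ay_t$. A set $S$ is *control invariant* if every $x\in S$ equals $Ez$ for some $z\in Z$ with $\bar Az\in S$. The maximal such set $\Sigma$ consists of the initial states $Ey_0$ of the trajectories contained in $Z$.

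Let $Q_k^x(\Omega)$ be the set of states that reach $\Omega$ in $k$ admissible steps. The LP of [9] certifies $\Omega\subseteq Q_N^x(\Omega)$, and the resulting invariant set is

$$
\bar Q_N^x(\Omega)=\mathrm{co}\bigcup_{k=1}^N Q_k^x(\Omega)\subseteq\Sigma. \tag{2}
$$

### 2.1 Resonances

Fix $W=\mathrm{diag}(W_x,W_u)\succ0$ and $\sigma\ge1$ such that

$$
\{\|z\|_W\le1\}\subseteq Z\subseteq\{\|z\|_W\le\sigma\}.
$$

For symmetric $X$ and $U$, John's theorem allows $\sigma\le\sqrt{n+m}$.

Let $K$ and $P$ be the optimal gain and cost matrix of the unconstrained LQ problem with stage cost $\|z\|_W^2$. Put $\Phi=A+BK$ and

$$
\Psi_t=\begin{bmatrix}I\\K\end{bmatrix}\Phi^t\quad(t\ge0),\qquad \Psi_t=0\quad(t<0).
$$

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Phi$, and let $\Theta=\max_j(1-|\lambda_j|)^{-1}$.

**Assumption 2.** An integer $0\le d\le n$, a number $q\ge1$ and frequencies $\omega\in\mathbb R^d$ are given with the following property. For every $j$ there is $k_j\in\mathbb Z^d$ such that

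$$
\|k_j\|_1\le q,\qquad |\lambda_j-\nu_j|\le q(1-|\lambda_j|),\qquad \nu_j=e^{2\pi i k_j^T\omega}.
$$

**Remark 1.** Assumption 2 measures the system and excludes none. A pole $e^s$ with damping ratio $|\mathrm{Re}\,s|/|s|\ge1/q$ satisfies it with $k_j=0$, because $|1-e^s|\le|s|(1-e^{\mathrm{Re}\,s})/|\mathrm{Re}\,s|$. Every remaining pole, together with its conjugate, is covered by adding its own frequency to $\omega$. Harmonics and combination tones of order at most $q$ need no additional frequency.

For normal matrices, the assumption can be read from the open loop.

**Proposition 1.** *Let Assumption 1 hold and let $A$ be normal for the inner product $W_x$. Suppose that every eigenvalue $\mu$ of $A$ satisfies $|\mu-e^{2\pi ik^T\omega}|\le q_0\,\big|1-|\mu|\big|$ for some $k\in\mathbb Z^d$ with $\|k\|_1\le q_0$. Then the condition in Assumption 2 holds with $q=3q_0+4$, whatever $B$ is.*

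For instance, the modal model of an undamped string has $d=1$ and $q=O(n)$, for any stabilizing set of actuators.

The next lemma collects what is needed from the LQ regulator. Both results are proved in the Appendix.

**Lemma 1.** *Let Assumptions 1 and 2 hold and put $M=105n^4q$. There is a Euclidean norm $|\cdot|$ on $\mathbb R^n$ such that, with $\|z\|=\max\{\|z\|_W,|Ez|\}$:*

*(a) $|\Phi x|\le|x|$ for all $x$.*

*(b) $\|y_t\|\le\sigma$ along every trajectory contained in $Z$.*

*(c) $\sum_t\|\Psi_t\|\le M\Theta$.*

*(d) $\Psi_t=\sum_{j=1}^n\Psi_t^j$, for complex matrices that vanish for $t<0$ and satisfy $\sum_t\|\Psi^j_t-\nu_j\Psi^j_{t-1}\|\le M/n$.*

Operator norms are taken from $|\cdot|$ to $\|\cdot\|$, both extended to complex vectors as in the proof. Since $|\nu_j|=1$, item (d) gives $\|\Psi_t^j\|\le M/n$ and $\|\Psi_t\|\le M$. Assumptions 1 and 2 are in force throughout Sections 3–5.

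## 3 N-step sets with periodic arcs

In (2), each stage holds one state-input pair and lasts one instant. We let each stage hold a trigonometric polynomial and last a random time. Randomness is only a way of writing convex combinations, and the resulting set is deterministic.

The first task is to impose the constraints on a trigonometric polynomial in a way that is exactly invariant under phase shifts. Fix $\delta\in(0,1/6]$, an integer $D\ge0$ and an even integer $p\ge2$. Let $\Gamma\subset\mathbb T^{d+1}$ be the uniform grid through $0$ with $pD+1$ points per axis. Put $J=(pD+1)^{d+1}$, and suppose that

$$
J^{1/p}\le1+\frac{\delta}{2\sigma}. \tag{3}
$$

Let $\mathcal C$ be the set of real trigonometric polynomials $G:\mathbb T^{d+1}\to\mathbb R^{n+m}$, of degree at most $D$ in each variable, such that

$$
\sum_{\phi\in\Gamma}\left(\frac{c_i^TG(\phi)+\sigma}{\sigma+1-2\delta}\right)^p\le1,\qquad i\in\mathbb N_{n_c}. \tag{4}
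$$

**Lemma 2.** *The set $\mathcal C$ is compact, convex and invariant under all translations of $\phi$. Every $G\in\mathcal C$ has $G(0)\in(1-2\delta)Z$. Conversely, every polynomial of this degree with all its values in $(1-3\delta)Z$ belongs to $\mathcal C$.*

*Proof.* The summand in (4) has degree at most $pD$ in each variable. The sum therefore equals $J$ times its integral over the torus, which translations do not change.

Every term is nonnegative and hence at most one. Thus $G\in(1-2\delta)Z$ on $\Gamma$. These values determine $G$, which gives compactness. Convexity is immediate.

If $z\in(1-3\delta)Z$, then $-z/\sigma\in Z$, so $0\le c_i^Tz+\sigma\le\sigma+1-3\delta$. By (3), each term in (4) is then at most $1/J$. ∎

Now fix $N$ mean durations $\tau_k\ge1$ and rotation vectors $\alpha_k\in\mathbb T^{d+1}$, for $k=0,\dots,N-1$. A family $\mathbf G=(G_l)_{l<N}$ of polynomials defines the *arcs* $z_l(s)=G_l(s\alpha_l)$. We set $G_N=0$ and $z_N=0$. The residuals of the family are

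$$
r_l(s)=\tau_l\big[\bar Az_l(s)-Ez_l(s+1)\big]+E\big[z_l(s+1)-z_{l+1}(s+1)\big]. \tag{5}
$$

The first bracket is the defect in the dynamics. The second is the mismatch with the next arc.

Let $\chi_l$ be independent geometric variables on $\{1,2,\dots\}$ with means $\tau_l$. Define

$$
R_k(\mathbf G)=\sum_{l=k}^{N-1}\Big(\mathbb E\,\big|r_l(\chi_k+\dots+\chi_l-1)\big|^2\Big)^{1/2},\qquad R_N=0. \tag{6}
$$

Each term is a Euclidean seminorm of the Fourier coefficients of $G_l$ and $G_{l+1}$. Its matrix is explicit, since it involves only products of characteristic functions of geometric variables.

Put $\rho=\delta/M$. Let $\bar Q$ be the set of states $x$ for which there are $w\in\mathbb R^n$, weights $\mu_k\ge0$ and families $\mathbf G^k=(G_l^k)_{k\le l<N}$ such that

$$
\begin{aligned}
&x=w+\sum_kEG_k^k(0),\qquad \sum_k\mu_k\le1,\qquad G_l^k\in\mu_k\mathcal C,\\
&|w|+\sum_kR_k(\mathbf G^k)\le\rho.
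\end{aligned} \tag{7}
$$

This set is convex and contains the origin.

**Remark 2.** Take $D=0$, $\tau_k=1$, $w=0$ and zero residuals. Then (7) is the lifted description of (2) given in [9, Theorem 3], with $\Omega=\{0\}$ and constraints $(1-2\delta)Z$.

**Theorem 1.** *For any durations $\tau_k\geq1$ and any rotation vectors, every $x\in\bar Q$ equals $Ez$ for some $z\in(1-\delta)Z$ with $\bar Az\in\bar Q$. In particular, $\bar Q$ is control invariant.*

*Proof.* Write $\beta_k=1/\tau_k$, and let $\mathbf G^+$ be the family $G_l^+=G_l(\cdot+\alpha_l)$. Its residuals are $r_l(s+1)$.

With probability $\beta_k$ we have $\chi_k=1$. Otherwise $\chi_k-1$ has the original law of $\chi_k$. Conditioning on these two events in each term of (6), and using concavity of the square root, gives

$$
R_k(\mathbf G)\ge(1-\beta_k)R_k(\mathbf G^+)+\beta_kR_{k+1}(\mathbf G^+)+\beta_k|r_k(0)|. \tag{8}
$$

Moreover, (5) can be rewritten as

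$$
\bar AG_k(0)=(1-\beta_k)EG_k^+(0)+\beta_kEG_{k+1}^+(0)+\beta_kr_k(0). \tag{9}
$$

Given a solution of (7), take $z=\Psi_0w+\sum_kG_k^k(0)$. Then $Ez=x$. Since $\|\Psi_0w\|_W\le M\rho=\delta$, Lemma 2 gives $z\in(1-\delta)Z$.

Denote the residuals of $\mathbf G^k$ by $r^k_l$. Omitting terms with index $-1$, define

$$
\begin{aligned}
\hat G_l^k&=(1-\beta_k)(G_l^k)^++\beta_{k-1}(G_l^{k-1})^+,\\
\hat\mu_k&=(1-\beta_k)\mu_k+\beta_{k-1}\mu_{k-1},\\
\hat w&=\Phi w+\sum_k\beta_kr_k^k(0).
\end{aligned}
$$

By (9), $\bar Az=\hat w+\sum_kE\hat G_k^k(0)$. We have $\sum_k\hat\mu_k\le1$, and $\hat G_l^k\in\hat\mu_k\mathcal C$ by Lemma 2. Finally, Lemma 1(a), the triangle inequality for each $R_k$, and (8) yield

$$
|\hat w|+\sum_kR_k(\hat{\mathbf G}^k)\le|w|+\sum_kR_k(\mathbf G^k)\le\rho .
$$

Hence $\bar Az\in\bar Q$. ∎

## 4 Approximation of the maximal control invariant set

We now choose the parameters so that $\bar Q$ is almost all of $\Sigma$. Let

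$$
\Xi=\big\lceil\max\{\Xi_0,\ M,\ \sigma,\ 1/\delta,\ \log_2\Theta\}\big\rceil ,
$$

where $\Xi_0$ is a sufficiently large absolute constant. Note that $q\le\Xi$ and $d+1\le\Xi$. We repeatedly use that, for fixed $a$, the number $\Xi^{a(d+1)}e^{-\Xi^2/12}$ is smaller than any fixed negative power of $\Xi$ once $\Xi_0$ is large.

Take $D=\Xi^{42}$, and let $p$ be the least power of two not below $\Xi^4$. Then $J\le\Xi^{47(d+1)}$ and (3) holds. Put

$$
L=\lceil\log_2(\Theta\,\Xi^9)\rceil\le2\Xi,\qquad t_0=0,\qquad \tau_k=\max\{1,t_k/\Xi^2\},\qquad t_{k+1}=t_k+\tau_k .
$$

Let $N$ be the first index with $t_N\ge2^{L+3}$. Since $t_1=1$ and $t_{k+1}\ge(1+\Xi^{-2})t_k$, we have $N=O(\Xi^3)$. Finally, put

$$
T_k=\lceil4t_{k+1}\rceil,\qquad \alpha_k=(1,a_k)/T_k,
$$

where $a_k\in\mathbb Z^d$ is a nearest integer vector to $T_k\omega$. The $k$-th arc is thus $T_k$-periodic.

An integer $u$ is an almost period at scale $T$ when

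$$
\langle u\rangle_T=\max\{|u|/T,\ \|u\omega\|_{\mathbb T}\}
$$

is small. This function of $u$ is even and subadditive. The next lemma shows that any trajectory can be replaced by one that barely changes under almost periods.

**Lemma 3.** *Let $y$ be a trajectory with $\|y_t\|\le1$ for all $t$. There is a trajectory $\tilde y$ with $\tilde y_0=y_0$ such that, for all $s,v\ge0$:*

*(i) $\tilde y_s$ is within distance $\Xi^{-7}$ of the closed convex hull of $0$ and the points $y_t$.*

*(ii) $\|\tilde y_s\|\le\Xi^{-7}$ if $s\ge2^{L+2}$.*

*(iii) $\|\tilde y_{s+v}-\tilde y_s\|\le12\,\Xi^{13}\langle v\rangle_{s+1}+2\,\Xi^{-7}$.*

*Proof.* Put $b=\Xi^{13}$ and $\theta=\Xi^{-11}$.

*Averaging.* For $0\le l\le L$, let $g_l$ be the probability distribution on the integers $u\ge0$ proportional to $e^{-b\langle u\rangle_T}$, where $T=2^l$.

Split $\mathbb T^d$ into $b^d$ boxes of side $1/b$, and place the points $u\omega$, $0\le u\le T/b$, in them. Some box receives at least $T/b^{d+1}$ of these integers. Subtracting the smallest of them gives at least $T/b^{d+1}$ integers $u\ge0$ with $\langle u\rangle_T\le1/b$. The normalizing sum is therefore at least $T/(e\,b^{d+1})$.

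If $\langle u\rangle_T>\theta$, then $\langle u\rangle_Te^{-b\langle u\rangle_T}\le e^{-(b-2)\theta}e^{-u/T}$. Consequently

$$
\sum_ug_l(u)\langle u\rangle_{2^l}\le\theta+2e\,b^{d+1}e^{-(b-2)\theta}\le2\theta. \tag{10}
$$

Define the trajectories $y_s^l=\sum_ug_l(u)y_{s+u}$. Subadditivity gives $g_l(u+v)\ge e^{-b\langle v\rangle_T}g_l(u)$. So $g_l$ and its translate by $v$ share mass at least $e^{-b\langle v\rangle_T}$, and

$$
\|y^l_{s+v}-y^l_s\|\le2b\langle v\rangle_{2^l}. \tag{11}
$$

*Blending.* Put $y^{-1}=y$ and $y^{L+1}=0$. Let $\pi_l$ be the uniform distribution on $\{2^l-1,\dots,2^{l+1}-2\}$, and define

$$
\bar y_s=y_s+\sum_{l=0}^{L+1}\Big(\sum_{t<s}\pi_l(t)\Big)\big(y_s^l-y_s^{l-1}\big).
$$

On the support of $\pi_l$, the point $\bar y_s$ is a convex combination of $y_s^{l-1}$ and $y_s^l$. Also $\bar y_0=y_0$, and $\bar y_s=0$ for $s\ge2^{L+2}$.

Between times $t$ and $t+1$, the weights of this combination change by at most $4/(t+2)$ in total. Every $y^l$ used at time $s$ has $2^l\ge(s+1)/4$. Thus (11) gives

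$$
\|\bar y_{s+v}-\bar y_s\|\le(8b+4)\langle v\rangle_{s+1}. \tag{12}
$$

The sequence $y^{-1}$ is used only at $s=0$, where (12) is trivial.

*Correction.* The defect of $\bar y$ is

$$
f_s=E\bar y_{s+1}-\bar A\bar y_s=\sum_l\pi_l(s)\,E\big(y^l_{s+1}-y^{l-1}_{s+1}\big).
$$

Let $e_t=\sum_{s<t}\Psi_{t-1-s}f_s$. Then $e_0=0$ and $Ee_{t+1}-\bar Ae_t=f_t$, so $\tilde y=\bar y-e$ is a trajectory starting at $y_0$. All three claims follow once we prove $\|e_t\|\le\Xi^{-7}$.

Fix $t,l,j$ and put $h_s=\Psi^j_{t-1-s}\pi_l(s)$ for $s\in\mathbb Z$. Lemma 1(d) gives $\sum_s\|h_s\|\le M/n$. Furthermore,

$$
h_{s-1}-\nu_jh_s=(\Psi^j_{t-s}-\nu_j\Psi^j_{t-1-s})\pi_l(s-1)+\nu_j\Psi^j_{t-1-s}\big(\pi_l(s-1)-\pi_l(s)\big),
$$

so $\sum_s\|h_{s-1}-\nu_jh_s\|\le3\cdot2^{-l}M/n$. Telescope $u$ times and use $|\nu_j^u-1|\le2\pi q\|u\omega\|_{\mathbb T}$. This yields

$$
\sum_s\|h_{s-u}-h_s\|\le10q\,\langle u\rangle_{2^l}\,M/n .
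$$

After a change of summation index and a sum over $j$, we obtain

$$
\Big\|\sum_s\Psi_{t-1-s}\pi_l(s)\,E(y_{s+1+u}-y_{s+1})\Big\|\le10qM\langle u\rangle_{2^l}. \tag{13}
$$

For $l\le L$, write $y^l-y^{l-1}=(y^l-y)-(y^{l-1}-y)$ and average (13) over $g_l$ and $g_{l-1}$; the second difference vanishes when $l=0$. By (10) and $\langle u\rangle_{2^l}\le\langle u\rangle_{2^{l-1}}$, level $l$ contributes at most $40qM\theta$ to $\|e_t\|$. By Lemma 1(c), level $L+1$ contributes at most $M\Theta2^{-L-1}$. Hence

$$
\|e_t\|\le40qM\theta(L+1)+M\Theta2^{-L-1}\le\Xi^{-7}. \qquad∎
$$

It remains to fit periodic arcs to $\tilde y$.

**Theorem 2.** *With the parameters above, $(1-4\delta)\Sigma\subseteq\bar Q\subseteq\Sigma$.*

*Proof.* The right inclusion follows from Theorem 1. For the left one, let $x=Ey_0$, where $y$ is a trajectory in $(1-4\delta)Z$. By Lemma 1(b), Lemma 3 applies to $y/\sigma$. Let $\tilde y$ be the resulting trajectory multiplied by $\sigma$. Then $\|\tilde y_s\|\le2\sigma$. Since $\sigma\Xi^{-7}\le\delta$, we also have $\tilde y_s\in(1-3\delta)Z$.

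*The arcs.* Let $G_0$ be the constant $y_0$. For $1\le k<N$, abbreviate $T=T_k$ and $\alpha=\alpha_k$, and put

$$
\mathcal K(\phi)=\prod_{i=0}^d\cos^{2D}(\pi\phi_i),\qquad \mathcal N=\sum_{u=0}^{T-1}\mathcal K(u\alpha),\qquad G_k(\phi)=\frac1{\mathcal N}\sum_{u=0}^{T-1}\mathcal K(\phi-u\alpha)\,\tilde y_u .
$$

The polynomial $\mathcal K$ has degree $D$ in each variable and nonnegative Fourier coefficients $\hat{\mathcal K}(\ell)$. As $T\alpha$ is an integer vector,

$$
\sum_{u=0}^{T-1}\mathcal K(\phi-u\alpha)=T\sum_{\ell:\ \ell^T\alpha\in\mathbb Z}\hat{\mathcal K}(\ell)e^{2\pi i\ell^T\phi}\le\mathcal N .
$$

The weights defining $G_k(\phi)$ are therefore nonnegative with sum at most one. Lemma 2 gives $G_k\in\mathcal C$.

Put $\kappa(u)=\mathcal K(u\alpha)/\mathcal N$. This function is $T$-periodic and sums to one over a period. We have $z_k(s)=\sum_{u=0}^{T-1}\kappa(s-u)\tilde y_u$. Since $\tilde y$ is a trajectory, the defect telescopes:

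$$
\bar Az_k(s-1)-Ez_k(s)=\kappa(s)\,E(\tilde y_T-\tilde y_0). \tag{14}
$$

The box argument of Lemma 3 gives at least $T/D^{d+1}$ residues $u$ modulo $T$ with $\|u\alpha\|_{\mathbb T}\le1/D$. At these, $\mathcal K(u\alpha)\ge1-(d+1)\pi^2/D\ge1/2$. Together with $\mathcal K(\phi)\le e^{-D\|\phi\|_{\mathbb T}^2}$, this shows that

$$
\kappa(u)\le\frac{2D^{d+1}}{T}\,e^{-D\|u\alpha\|_{\mathbb T}^2}. \tag{15}
$$

In particular, $\kappa(u)\le\Xi^{-7}/T$ whenever $\|u\alpha\|_{\mathbb T}>\Xi^{-20}$.

*Accuracy of one arc.* Let $T/20\le s\le T/2$. We claim that

$$
\tau_k\,|\bar Az_k(s-1)-Ez_k(s)|=O(\Xi^{-6}),\qquad \|z_k(s)-\tilde y_s\|=O(\Xi^{-6}). \tag{16}
$$

The first bound follows from (14) and (15), because $\|s\alpha\|_{\mathbb T}\ge1/20$ and $\tau_k\le T$.

For the second, the indices $u$ with $\|(s-u)\alpha\|_{\mathbb T}>\Xi^{-20}$ have total weight at most $\Xi^{-7}$. For any other $u$, the first coordinate of $\alpha$ forces $|s-u|\le\Xi^{-20}T$, so $\min\{s,u\}\ge T/40$. Since $\|\omega-a_k/T\|_\infty\le1/(2T)$, we get $\langle s-u\rangle_T\le2\,\Xi^{-20}$. Hence $\langle s-u\rangle_{\min\{s,u\}+1}\le80\,\Xi^{-20}$. Lemma 3(iii) now gives $\|\tilde y_u-\tilde y_s\|=O(\sigma\Xi^{-7})$, proving (16).

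*The residuals.* Put $s=\chi_0+\dots+\chi_k$, which has mean $t_{k+1}$. If $\tau_k=1$, then $s$ is deterministic. Otherwise we use Janson's inequalities [21, Theorems 2.1 and 3.1]. For a sum of independent geometric variables with total mean $t$ and largest mean $\tau$, they bound each of the probabilities of being at least $\lambda t$ (for $\lambda\ge1$) and at most $\lambda t$ (for $\lambda\le1$) by $e^{-(t/\tau)(\lambda-1-\ln\lambda)}$. As $t_{k+1}/\tau_k\ge\Xi^2$, the event

$$
t_{k+1}/2\le s\le2t_{k+1} \tag{17}
$$

fails with probability at most $2e^{-\Xi^2/6}$.

Let $k\ge1$ and suppose that (17) holds. Then (16) applies to arc $k$. It also applies to arc $k+1$ if $k+1<N$, because $t_{k+2}\le2t_{k+1}$. If $k+1=N$, then $z_N=0$ is within $\Xi^{-6}$ of $\tilde y_s$, by Lemma 3(ii). In both cases (5) gives $|r_k(s-1)|=O(\Xi^{-6})$.

Outside (17), equations (14) and (15) still give $|r_k(s-1)|\le12\sigma D^{d+1}$. Hence

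$$
\big(\mathbb E|r_k(s-1)|^2\big)^{1/2}=O(\Xi^{-6}).
$$

For $k=0$ we have $s=1$ and $r_0(0)=E(\tilde y_1-z_1(1))$, so the same bound follows from (16).

Summing over $k$ gives $R_0(\mathbf G)=O(\Xi^{-3})\le\Xi^{-2}\le\rho$. Thus (7) holds for $x$ with $\mu_0=1$, $\mathbf G^0=\mathbf G$, and all other variables equal to zero. ∎

## 5 State inclusion test

The description (7) contains Euclidean norms and $\ell_p$ norms. We replace them by linear constraints without losing exact invariance.

Ben-Tal and Nemirovski [3] proved the following. For $0<\eta\le1/2$ and any dimension $J$, there is a cone between $\{(v,t):\|v\|_2\le t\}$ and $\{(v,t):\|v\|_2\le(1+\eta)t\}$ with an explicit lifted description of size $O(J\log(2/\eta))$. We need a routine consequence.

**Lemma 4.** *Let $p\geq2$ be a power of two, let $\mathcal B_p$ be the unit $\ell_p$ ball of $\mathbb R^J$, and let $0<\gamma<1$. There is a polytope between $(1-\gamma)\mathcal B_p$ and $\mathcal B_p$ with a lifted description of size $O(J\log p\,\log(Jp/\gamma))$.*

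*Proof.* For each coordinate $v=w_0\in[-1,1]$, introduce $w_i\in[0,1]$ with $w_{i-1}^2\le w_i$, for $1\le i\le\log_2p$. Require the sum of the last variables, over all coordinates, to be at most one. This describes $\mathcal B_p$.

Each quadratic constraint reads $\|(2w_{i-1},w_i-1)\|_2\le w_i+1$. Its polyhedral relaxation implies $w_{i-1}^2\le w_i+3\eta$. Squaring is 2-Lipschitz on $[0,1]$, so induction gives $v^p\le w_{\log_2p}+3p\eta$. The relaxed set thus lies between $\mathcal B_p$ and $(1+3Jp\eta)\mathcal B_p$. Take $\eta=\gamma/(3Jp)$ and scale by $(1+\gamma)^{-1}$. ∎

We can now state the main result.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon<1$. There is a control invariant polytope $\mathcal P$ with*

$$
(1-\epsilon)\Sigma\subseteq\mathcal P\subseteq\Sigma
$$

*that has an explicit lifted description of size at most $n_c\Lambda^{c(d+1)}$. Here $\Lambda=2nq\sigma\log_2(2\Theta)/\epsilon$ and $c$ is an absolute constant.*

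*Proof.* Take $\delta=\epsilon/6$ and the set $\bar Q$ of Theorem 2.

*A contraction margin.* Let $V(x)=\sum_{t\ge0}|\Phi^tx|^2$ and $\Omega=\{V\le\rho^2\}$. By Lemma 1(c), $|x|^2\le V(x)\le(M\Theta)^2|x|^2$. Also $V(\Phi x)=V(x)-|x|^2$. Together with Lemma 1(b), these facts give

$$
\Psi_0\Omega\subseteq\delta Z,\qquad \Phi\Omega\subseteq(1-a)\Omega,\qquad \bar Q\subseteq b\,\Omega,
$$

where $a=(M\Theta)^{-2}/2$ and $b=\sigma M\Theta/\rho$.

Put $S=\bar Q\oplus\Omega$ and $\gamma=a/(1+b)\le\delta$. By Theorem 1, every state of $S$ has an admissible successor in

$$
\bar Q\oplus(1-a)\Omega\subseteq(1-\gamma)\bar Q\oplus(1-a+\gamma b)\Omega=(1-\gamma)S .
$$

Therefore every set $\mathcal P$ with $(1-\gamma)S\subseteq\mathcal P\subseteq S$ is control invariant. By Theorem 2, it contains $(1-\delta)(1-4\delta)\Sigma\supseteq(1-\epsilon)\Sigma$.

*Linear constraints.* Each constraint (4) places an affine function of $G$ in $\mathcal B_p$. By (3), the value of this function at $G=0$ has $\ell_p$ norm at most

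$$
\frac{\sigma}{\sigma+1-3\delta}\le1-\frac1{3\sigma}.
$$

Apply Lemma 4 with accuracy $\gamma/(3\sigma)$. By convexity of the norm, this gives a polytope between $(1-\gamma)\mathcal C$ and $\mathcal C$. Substitute it for $\mathcal C$ in (7). Membership in $\mu_k$ times this polytope is linear in $(G,\mu_k)$.

Next use [3] to replace each Euclidean seminorm, in (7) and in the definition of $\Omega$, by a polyhedral upper bound that exceeds it by a factor at most $1+\gamma$.

The resulting polytope $\mathcal P$ is contained in $S$. Conversely, take a solution of the description of $S$ and multiply all its variables except the $\mu_k$ by $1-\gamma$. The result satisfies the new constraints. Hence $(1-\gamma)S\subseteq\mathcal P$.

*Size.* There are $O(N^2)$ polynomials. Each has $n_c$ constraints of type (4). There are also $O(N^2)$ Euclidean seminorms, each in dimension $O(n_cJ)$. Since $\log(Jp\sigma/\gamma)=O(\Xi\log\Xi)$, the total size is

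$$
O(N^2n_cJ\,\Xi\log^2\Xi)\le n_c\,\Xi^{55(d+1)}.
$$

Finally, $\Xi\le\Lambda^{O(1)}$. ∎

Membership in $\mathcal P$ is thus one LP, and so is the selection of an admissible input that keeps the state in $\mathcal P$. The coefficients are obtained from a Riccati equation, a Schur decomposition, a Lyapunov equation and factorizations of the explicit quadratic forms in (6). No seed set or horizon has to be guessed.

**Remark 3.** By Remark 1, every system satisfying Assumption 1 admits $q=1$ with some $d\le n$. In fixed state dimension, the size is therefore always polynomial in $n_c$, $\sigma$, $1/\epsilon$ and $\log\Theta$.

**Remark 4.** The exponents were chosen for a short proof and are far too large to be used literally. Theorem 1 permits any smaller choice satisfying (3). We count variables and constraints and do not analyze rounding errors. For one fixed system and $\epsilon\to0$, the logarithmic horizons of [1,14], where they apply, have a better dependence on $\epsilon$ than (1).

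## 6 Examples

The examples are lower bounds. In both, $B=0$ and $U=[-1,1]$, so $\Phi=A$.

### 6.1 Example 1: one slow rotation

Identify $\mathbb R^2$ with $\mathbb C$ and take

$$
x^+=\lambda x,\qquad \lambda=1-\beta^2+i\beta,\qquad 0<\beta\le1/2,\qquad X=[-1,1]^2 .
$$

Here $d=q=1$ and $\beta^{-2}\le\Theta\le3\beta^{-2}$. The next fact is a variant of the classical polygon bounds of Dmitriev and Dynkin [8].

**Proposition 2.** *Every invariant polygon in $X$ that contains $\Sigma/2$ has at least $\pi/(4\beta)$ edges.*

*Proof.* Traverse the polygon counterclockwise. Write an edge of length $l$, with outer unit normal $u$, as $\{u(h+iy):y_0\le y\le y_0+l\}$, where $0<h\le2$. Invariance gives $\mathrm{Re}\,(\lambda(h+iy_0))\le h$, so $y_0\ge-2\beta$.

Along this edge, $|x|^2$ changes by $l(2y_0+l)\ge l(l-4\beta)$. The changes sum to zero, so $\sum l^2\le4\beta\sum l$. By Cauchy–Schwarz, the number of edges is at least $\sum l/(4\beta)$. The perimeter is at least $\pi$, because $\Sigma$ contains the unit disc. ∎

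If $\Omega$ has $n_h$ facets, the set (2) has at most $N(n_h+4N+4)$ vertices. To contain $\Sigma/2$ it therefore needs $N+n_h$ at least a constant times $\Theta^{1/4}$. This holds for every $\Omega$, even if the N-step condition is checked exactly. Theorem 3 gives size polynomial in $\log\Theta$ for the same system.

Some dependence on $\Theta$ is unavoidable. A polyhedron with $s$ inequalities has at most $2^s$ nonempty faces, so any lifted description of such a polygon has $s\ge\log_2(\pi/(4\beta))$.

### 6.2 Example 2: many resonances

We use two results from [7, Theorem 1 and Section 3]. The first extends Yannakakis's factorization theorem.

* If a set has a lifted description with $s$ inequalities, then any matrix of slacks of its points in valid linear inequalities has nonnegative rank at most $s+1$.
* The matrix $1+(1-a^Tb)^2$, indexed by $a,b\in\{0,1\}^h$, has nonnegative rank $2^{\Omega(h)}$.

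**Theorem 4.** *There is an absolute constant $c'>0$ with the following property. For every $d\ge1$ there are systems satisfying Assumptions 1 and 2, and accuracies $\epsilon$, with $\Lambda$ arbitrarily large and $n_c=2n+4$, such that every polyhedron between $(1-\epsilon)\Sigma$ and $\Sigma$ needs at least $\Lambda^{c'd}$ inequalities in any lifted description.*

*Proof.* Take a large integer $r\ge\log_2d$. Put $h=dr$, $T=4^h$ and $\epsilon=1/(3h^2+1)$.

*The system.* Let $\mathcal V$ be the real space of $T$-periodic sequences spanned by the sinusoids with frequencies

$$
k/4^i+k'/4^j,\qquad i,j\in\mathbb N_h,\quad |k|,|k'|\le h .
$$

Its dimension satisfies $d\le n=O(h^4)$. Choose orthonormal coordinates for the mean-square inner product, in which the shift is orthogonal. Let $A$ be the shift multiplied by $(1+\epsilon)^{-1/T}$. Let $X$ be the unit coordinate box intersected with $\{|x(0)|\le1\}$. Then

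$$
\max_t|x(t)|\le1\ \Longrightarrow\ x\in\Sigma\ \Longrightarrow\ \max_t|x(t)|\le1+\epsilon. \tag{18}
$$

Assumption 2 holds with $\omega_i=4^{-ir}$, $i\in\mathbb N_d$, and $q=2h4^r$. We may take $\sigma\le\sqrt{n+1}$, and $\log\Theta=O(h)$. Thus $4^r\le\Lambda\le2^{O(r)}$. It suffices to prove a lower bound $2^{\Omega(h)}$.

*Encoding a cube.* Let $f_j(t)$ be the probability of more than $h/2$ successes in $h$ independent trials of success probability $\sin^2(\pi t/4^j)$. Its frequencies are $k/4^j$ with $|k|\le h$.

For $b\in\{0,1\}^h$, put $t_b=\sum_j2b_j4^{j-1}$. Modulo $\pi$, the angle $\pi t_b/4^j$ lies in $\pi b_j/2+[0,\pi/6]$. The success probability is therefore at most $1/4$ if $b_j=0$ and at least $3/4$ if $b_j=1$. Hoeffding's inequality gives $|f_j(t_b)-b_j|\le e^{-h/8}$.

Let $\varphi$ be a multilinear polynomial of degree at most two, and let $\|\varphi\|_\infty$ be its largest modulus on $\{0,1\}^h$. The sequence $x_\varphi(t)=\varphi(f_1(t),\dots,f_h(t))$ belongs to $\mathcal V$. Its value is the expectation of $\varphi$ at independent bits with means $f_j(t)$. Hence

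$$
(1-2he^{-h/8})\|\varphi\|_\infty\le\max_t|x_\varphi(t)|\le\|\varphi\|_\infty. \tag{19}
$$

*The slack matrix.* Suppose that $(1-\epsilon)\Sigma\subseteq\mathcal P\subseteq\Sigma$ and that $\mathcal P$ has a lifted description with $s$ inequalities. So does $\mathcal P'=\{\varphi:x_\varphi\in\mathcal P\}$. For large $h$, (18) and (19) give

$$
\{\|\varphi\|_\infty\le1-\epsilon\}\subseteq\mathcal P'\subseteq\{\|\varphi\|_\infty\le1+2\epsilon\}.
$$

For $a\in\{0,1\}^h$, let $\varphi_a$ be the multilinear polynomial equal to $1-(1-a^Tb)^2/h^2$ on the cube. Then $(1-\epsilon)\varphi_a\in\mathcal P'$. Its slack in the valid inequality $\varphi(b)\le1+2\epsilon$ is

$$
3\epsilon+(1-\epsilon)(1-a^Tb)^2/h^2=3\epsilon\big(1+(1-a^Tb)^2\big).
$$

The two cited results give $s+1\ge2^{\Omega(h)}$. ∎

## 7 Conclusions

For stabilizable linear systems with polytopic constraints around the origin, N-step sets made of periodic arcs give exactly invariant polytopes arbitrarily close to the maximal control invariant set. Their size is polynomial in the parameters of (1) when the number of base frequencies is fixed, and the slowest time constant enters only through its logarithm. The exponent must grow linearly with the number of base frequencies for any lifted linear description. Reducing the constant in the exponent, and treating disturbances, are left open.

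## A Appendix

Both proofs use the Riccati equation and the formula for the optimal gain, in the combined form

$$
\Psi_0^TW+\Phi^TP\bar A=PE. \tag{20}
$$

### A.1 Proof of Lemma 1

We first recall the bound of [6], with a proof for vector sequences. If $g_t=C\Phi^{t-1}v$ for $t\ge1$, with $g_0$ arbitrary, then

$$
\sum_{t\ge0}\|g_t\|_2\le(2n+1)\max_{|\zeta|=1}\Big\|\sum_tg_t\zeta^t\Big\|_2 . \tag{21}
$$

Indeed, let $H$ be the maximum on the right. Then $\|g_0\|_2\le H$. The Hankel operator $(g_{i+j+1})_{i,j\ge0}$ has rank at most $n$ and norm at most $H$, so its trace norm is at most $nH$. The trace norm bounds the sum of the norms of the diagonal blocks, and also that of the first superdiagonal blocks. These blocks are the $g_t$ with odd and even $t\ge1$, respectively.

Choose a complex Schur basis $V=[v_1\ \cdots\ v_n]$ with $V^*PV=I$, such that $\hat\Phi=V^{-1}\Phi V$ is upper triangular with $|\lambda_1|\ge\dots\ge|\lambda_n|$ on its diagonal. The sequences $(\Psi_tv_j)_t$ form the Takenaka–Malmquist basis of the LQ trajectories. Put

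$$
\ell_j=\sqrt{1-|\lambda_j|},\qquad a_j(x)=v_j^*Px,\qquad |x|=\frac1{5n^2}\Big(\sum_j\ell_j^2|a_j(x)|^2\Big)^{1/2}.
$$

*Item (a).* Let $C=W^{1/2}\Psi_0V$. Equation (20) gives $\hat\Phi^*\hat\Phi+C^*C=I$, so $\hat\Phi$ is a contraction. By triangularity, each sum $\sum_{i\ge j}|a_i(x)|^2$ does not increase under $\Phi$. Since $\ell_j$ is nondecreasing in $j$, $|x|^2$ is a nonnegative combination of these sums.

*Column estimates.* For $|\zeta|=1$, let $Y=(I-\zeta\hat\Phi)^{-1}$. Then $Y^*C^*CY=Y+Y^*-I$. The diagonal entries of this identity give

$$
\Big\|\sum_t\zeta^t\Psi_tv_j\Big\|_W^2=\frac{1-|\lambda_j|^2}{|1-\zeta\lambda_j|^2}.
$$

Assumption 2 implies $|1-\zeta\nu_j|\le2q|1-\zeta\lambda_j|$. Put $\gamma_t^j=(\Psi_t-\nu_j\Psi_{t-1})v_j$. Applying (21) twice yields

$$
\sum_t\|\Psi_tv_j\|_W\le5n/\ell_j,\qquad \sum_t\|\gamma_t^j\|_W\le10nq\,\ell_j. \tag{22}
$$

*Item (b).* Along any bounded trajectory, real or complex, (20) telescopes to $PEy_0=\sum_t\Psi_t^TWy_t$. Thus $|a_j(Ey_0)|\le\sum_t\|\Psi_tv_j\|_W\|y_t\|_W$. By (22), there are weights $\pi_t\ge0$, independent of the trajectory and with sum at most one, such that

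$$
|Ey_s|\le\sum_t\pi_t\|y_{s+t}\|_W\qquad(s\ge0). \tag{23}
$$

This proves (b).

*Items (c) and (d).* The sequence $\Psi_tv_j$ is a trajectory, and $\gamma_t^j$ is a trajectory from $t=1$ on. Also $|E\gamma_0^j|=|v_j|\le\ell_j$. Summing (23) over $s$ and using (22) gives

$$
\sum_t\|\Psi_tv_j\|\le10n/\ell_j,\qquad \sum_t\|\gamma_t^j\|\le21nq\,\ell_j .
$$

Define $\Psi_t^jx=\Psi_tv_j\,a_j(x)$, so that $\Psi_t=\sum_j\Psi_t^j$. Since $|a_j(x)|\le5n^2|x|/\ell_j$, we obtain

$$
\sum_t\|\Psi_t\|\le50n^4\Theta,\qquad \sum_t\|\Psi_t^j-\nu_j\Psi_{t-1}^j\|\le105n^3q. \qquad∎
$$

### A.2 Proof of Proposition 1

Use coordinates in which $W_x=I$. Let $\Phi x=\lambda x$ with $x\neq0$, and write $\lambda=r\zeta$ with $|\zeta|=1$. If $r<1/2$, then $|\lambda-1|\le3(1-r)$, and $k=0$ works.

Suppose that $r\ge1/2$, and scale $x$ so that $\xi=Px$ has unit length. The transpose of (20) gives $x=(I-\lambda A^T)\xi$ and $Kx=-\lambda W_u^{-1}B^T\xi$. Substituting these in $(\lambda I-A)x=BKx$ yields

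$$
\xi^*(\lambda I-A)(I-\lambda A^T)\xi=-\lambda\,\xi^*BW_u^{-1}B^T\xi .
$$

With $v=\zeta A^T\xi$, division by $\lambda$ gives $(v-r\xi)^*(v-\xi/r)\le0$. Thus $v$ lies in the ball whose diameter joins $r\xi$ to $\xi/r$. This ball also contains $\xi$, so

$$
\|A^T\xi-\bar\zeta\xi\|_2\le1/r-r\le3(1-r).
$$

As $A$ is real and normal, it has an eigenvalue $\mu$ with $|\mu-\zeta|\le3(1-r)$. In particular, $\big|1-|\mu|\big|\le3(1-r)$. For the harmonic $\nu$ associated with $\mu$, we conclude that

$$
|\lambda-\nu|\le|\lambda-\zeta|+|\zeta-\mu|+|\mu-\nu|\le(4+3q_0)(1-r). \qquad∎
$$
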